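# Fragility of Maximal α-Leakage to Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Sankar, Kosut and Calmon proved that side information cannot increase maximal $\alpha$-leakage when it is conditionally independent of the released data given the original data. We determine how far this guarantee extends when the side information is a quantum system, which the adversary measures after seeing the release. The data and the mechanism remain classical with finite alphabets, and $1<\alpha<\infty$. A single qubit breaks the guarantee for every mechanism with nonzero leakage. With unbounded quantum memory, the worst-case leakage is exactly $\alpha/(\alpha-1)$ times maximal leakage. For memory of any given dimension, we characterize it by a variant of the Arimoto capacity, up to an additive term that depends only on $\alpha$ and, doubly logarithmically, on the input alphabet size. For memoryless mechanisms this gives the exact tradeoff between leakage rate and memory rate.

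## I. Introduction

The designer of a privacy mechanism rarely knows what an adversary has already collected. A leakage measure is therefore most useful when it bounds the harm of a release regardless of that prior knowledge. Maximal leakage (MaxL) has this property [2]. Liao *et al.* [1] established it for maximal $\alpha$-leakage [3], assuming only that the mechanism uses private randomness, and Gilani *et al.* [4] treated a two-parameter generalization. In these results the side information is a random variable.

Quantum side information differs because the release can tell the adversary how to measure it. This is the *locking* effect of DiVincenzo *et al.* [5], in which a short key greatly increases the accessible Shannon information. Stronger schemes appear in [6]–[8], and the consequences for key distribution in [9]. Those works design a code around a key that is disclosed exactly. In a privacy problem the role of the key is played by a prescribed noisy channel, and one needs the worst case over all secrets and all side information. Leakage measures for mechanisms with quantum *outputs* were introduced in [10], [11]. To our knowledge, the worst-case $\alpha$-leakage of a given mechanism under quantum side information has not been determined.

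In this work we characterize that quantity for classical mechanisms on finite alphabets and $1<\alpha<\infty$. Up to a small additive term, memory of dimension $d$ lets the input distribution in the Arimoto capacity depend on the output, through a channel of MaxL at most $(\alpha-1)\log d$ (Thm. 1). The bound of [1] fails at $d=2$ for every mechanism with nonzero leakage. As $d\to\infty$, every order $\alpha$ gives a multiple of MaxL (Thm. 2). For memoryless mechanisms we obtain a single-letter formula at every memory rate (Thm. 3).

## II. Preliminaries

Logarithms are natural. Throughout, $1<\alpha<\infty$. For $\beta\in(1,\infty]$ we write $\beta'=\beta/(\beta-1)$, with $\infty'=1$. The original data $X$ has full support on a finite set $\mathcal X$. The released data $Y$ takes finitely many values and is produced by the mechanism $W=P_{Y|X}$.

An adversary who announces a distribution $\hat P$ as its belief about a secret $U$ earns the $\alpha$-gain $\hat P(U)^{1/\alpha'}$. By Hölder's inequality, its best expected gain is $\|P_U\|_\alpha$. The $\alpha$-leakage is $\alpha'$ times the logarithm of the factor by which observing $Y$ increases the best expected gain.

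**Definition 1 (Maximal $\alpha$-Leakage [3]).** The maximal $\alpha$-leakage $L_\alpha=\mathcal L_\alpha^{\max}(X\to Y)$ is the supremum of the $\alpha$-leakage over all $U$ with $U-X-Y$. It equals the Arimoto capacity
$$
L_\alpha=\alpha'\log\max_P\sum_y\Big(\sum_xP(x)W(y|x)^\alpha\Big)^{1/\alpha}. \tag{1}
$$
Its limit as $\alpha\to\infty$ is MaxL, $L_\infty=\log\sum_y\max_xW(y|x)$.

The quantity $L_\beta$ is nondecreasing in $\beta\in(1,\infty]$, vanishes only when $X$ and $Y$ are independent, and is additive over memoryless uses of $W$ [3]. The robustness theorem [1, Thm. 3] states that the $\alpha$-leakage of any $U$ given a random variable $Z$ is at most $L_\alpha$ whenever $(U,Z)-X-Y$.

## III. Leakage Measures with Quantum Side Information

A secret $U$ and a $d$-dimensional quantum system are described by a finite family $A=(A_u)$ of positive semidefinite $d\times d$ matrices, with $\operatorname{Tr}A_u=P_U(u)$. A measurement is a finite family $M_m\succeq0$ with $\sum_mM_m=I$. An adversary who measures and then announces a belief has best expected gain
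$$
g(A)=\sup_M\sum_mf_A(M_m),\qquad f_A(T)=\Big(\sum_u(\operatorname{Tr}A_uT)^\alpha\Big)^{1/\alpha}.
$$
Thus $-\alpha'\log g(A)$ is the measured Arimoto conditional entropy of [12, Eq. (61)].

We also apply $g$ to unnormalized families. It is positively homogeneous, monotone and subadditive. Decomposing each $M_m$ into rank-one terms and using the triangle inequality gives
$$
g(A)\le d\max_{\|\phi\|=1}f_A(|\phi\rangle\langle\phi|). \tag{2}
$$

**Definition 2 (Maximal $\alpha$-Leakage with Quantum Memory).** Describe a secret $U$, classical side information $Z$ and a quantum system $B$ by finitely many matrices $A_{u,x,z}\succeq0$ with $\sum_{u,z}\operatorname{Tr}A_{u,x,z}=P_X(x)$. Put
$$
\mathcal L_\alpha(U\to Y|Z,B)=\alpha'\log\frac{\sum_{y,z}g\big((\sum_xW(y|x)A_{u,x,z})_u\big)}{\sum_zg\big((\sum_xA_{u,x,z})_u\big)}. \tag{3}
$$
We write $L^{(d)}_\alpha=\mathcal L_\alpha^{(d)}(X\to Y)$ for the supremum of (3) over all $U,Z,B$ with $\dim B\le d$.

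In (3), the release is generated from $X$ alone, so $(U,Z,B)-X-Y$ holds. As in [1], the side information may be arbitrarily correlated with $U$ and $X$. The adversary holds the same system in the numerator and the denominator, and measures it optimally in both. Only the quantum part is limited in size.

For $d=1$, (3) is the conditional $\alpha$-leakage of [1], and the robustness theorem reads $L_\alpha^{(1)}=L_\alpha$.

## IV. Main Results

We first characterize $L_\alpha^{(d)}$ for every $d$. We then treat the smallest and largest memories, and finally memoryless mechanisms.

**Definition 3.** For $k\ge1$, the *output-adapted Arimoto capacity* is
$$
C_\alpha(W;k)=\alpha'\log\max_V\sum_y\Big(\sum_xV(x|y)W(y|x)^\alpha\Big)^{1/\alpha}, \tag{4}
$$
where $V$ ranges over channels from $\mathcal Y$ to $\mathcal X$ with $\sum_x\max_yV(x|y)\le k$.

The constraint says that $V$ has MaxL at most $\log k$. For $k=1$, $V$ cannot depend on $y$, and (4) reduces to (1). For every $k$ we have $C_\alpha(W;k)\le\alpha'L_\infty$, with equality when $k\ge|\mathcal X|$.

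The maximum is unchanged if we allow $\sum_xV(x|y)\le1$. Indeed, choose $q(x)\ge\max_yV(x|y)$ with total mass $k$, and increase each $V(\cdot|y)$ to a probability vector that stays below $q$.

**Theorem 1.** *For every $\alpha\in(1,\infty)$, every mechanism $W$ and every $d\ge1$,*
$$
C_\alpha(W;d^{\alpha-1})-\Delta\ \le\ L_\alpha^{(d)}\ \le\ C_\alpha(W;d^{\alpha-1}),
$$
*where $\Delta=\alpha'\log(60\alpha)+\frac1{\alpha-1}\log(1+\log|\mathcal X|)$.*

The proof is in Appendix B. The case $d=1$ of the upper bound is the theorem of [1] for these orders. The next result shows that the bound $L_\alpha$ holds in no larger dimension.

**Theorem 2.** *Let $\alpha\in(1,\infty)$.*

*(i) If $X$ and $Y$ are not independent, then $L_\alpha^{(2)}>L_\alpha$.*

*(ii) For every mechanism,*
$$
\lim_{d\to\infty}L_\alpha^{(d)}=\frac{\alpha}{\alpha-1}\,L_\infty .
$$

The proof is in Appendix C. The upper bound in (ii) is an instance of the known fact that MaxL bounds the multiplicative increase of every nonnegative gain [13], [2]. The new point is that the $\alpha$-gain reaches this bound for every mechanism. Tuning $\alpha$ then has no effect on the ranking of mechanisms.

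**Theorem 3.** *Let $\alpha\in(1,\infty)$ and $R\ge0$. Let $X^n$ have full support, let $Y^n$ be produced by $n$ memoryless uses of $W$, and let $d_n=\lceil e^{nR}\rceil$. Then*
$$
\lim_{n\to\infty}\frac1n\mathcal L_\alpha^{(d_n)}(X^n\to Y^n)=\inf_{\beta\in[\alpha,\infty]}\Big\{\frac{\alpha'}{\beta'}L_\beta+\frac\alpha\beta R\Big\}. \tag{5}
$$
*The limit equals $L_\alpha+R$ if $R\le L_\alpha/(\alpha-1)$. It equals $\alpha'L_\infty$ if $R\ge(\log|\mathcal X|)/(\alpha-1)$.*

*Proof.* Any $V$ feasible in (4) satisfies $V(x|y)\le kP(x)$ for some distribution $P$. Hence, for $\alpha\le\beta<\infty$,
$$
\Big(\sum_xV(x|y)W(y|x)^\alpha\Big)^{\frac1\alpha}\le\Big(\sum_xV(x|y)W(y|x)^\beta\Big)^{\frac1\beta}\le k^{\frac1\beta}\Big(\sum_xP(x)W(y|x)^\beta\Big)^{\frac1\beta}.
$$
Summing over $y$ and applying Thm. 1 gives
$$
L_\alpha^{(d)}\le\frac{\alpha'}{\beta'}L_\beta+\frac\alpha\beta\log d. \tag{6}
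$$
This also holds for $\beta=\infty$. Additivity of $L_\beta$ now gives the upper bound in (5).

For the lower bound, put $k_n=d_n^{\alpha-1}$ and $r=(\alpha-1)R$. Since $\Delta=O(\log n)$ on the alphabet $\mathcal X^n$, it suffices to bound $C_\alpha(W^n;k_n)$. We count types, as is done for the strong converse exponent [14]. For a joint distribution $J$ supported on $\{(x,y):W(y|x)>0\}$, let $I(J)$ be its mutual information and let
$$
F(J)=H_J(Y)+\mathbb E_J\log W(Y|X).
$$

Take $n$-types $J_n\to J$ supported on the same set, with marginal type classes $T_X$ and $T_Y$. Each $y^n\in T_Y$ has joint type $J_n$ with the same number $N$ of sequences $x^n$. Let $\theta=\min\{1,k_nN/|T_X|\}$. Set $V(x^n|y^n)=\theta/N$ on pairs of type $J_n$, and $V=0$ elsewhere.

This $V$ is substochastic, and $\sum_{x^n}\max_{y^n}V=\theta|T_X|/N\le k_n$. The sum in (4) equals $|T_Y|\,\theta^{1/\alpha}\exp(n\mathbb E_{J_n}\log W)$. Since $|T_Y|=e^{nH_J(Y)+o(n)}$ and $|T_X|/N=e^{nI(J)+o(n)}$,
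$$
\liminf_n\frac{C_\alpha(W^n;k_n)}{n\alpha'}\ge F(J)-\frac{(I(J)-r)_+}{\alpha}=\min_{0\le t\le1/\alpha}\{F(J)-tI(J)+tr\}.
$$
The expression in braces equals $(1-t)H_J(Y)+tH_J(Y|X)+\mathbb E_J\log W+tr$. It is continuous, concave in $J$ and affine in $t$. By the minimax theorem, the maximum over $J$ can be taken inside the minimum. It remains to show that
$$
\max_J\{F(J)-tI(J)\}\ge L_\beta/\beta'\qquad\text{for }t=1/\beta. \tag{7}
$$

For $t>0$, let $P$ be optimal in (1) at order $\beta$, and put $c_y=\sum_xP(x)W(y|x)^\beta$. Choose $J(y)\propto c_y^t$ and $J(x|y)=P(x)W(y|x)^\beta/c_y$. Then
$$
F(J)-tI(J)\ge F(J)-t\,\mathbb E_J\log\frac{J(X|Y)}{P(X)}=\log\sum_yc_y^t=\frac{L_\beta}{\beta'}.
$$
For $t=0$, let $x_y$ maximize $W(y|\cdot)$, and give $(x_y,y)$ mass proportional to $W(y|x_y)$. Then $F(J)=L_\infty$. This proves (7), and hence (5).

Finally, since $L_\beta\ge L_\alpha$, the objective in (5) is at least $\alpha'(1-t)L_\alpha+\alpha tR$, with equality at $t=1/\alpha$. If $R\le L_\alpha/(\alpha-1)$, this bound is nonincreasing in $t$, so the infimum is $L_\alpha+R$. If $(\alpha-1)R\ge\log|\mathcal X|$, then $k_n\ge|\mathcal X|^n$ and $C_\alpha(W^n;k_n)=n\alpha'L_\infty$. ∎

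At small memory rates, each stored qubit therefore adds a full bit of leakage, although no amount of classical memory adds any. The following example shows the effect of one qubit on the mechanism of [1, Example 1].

**Example 1.** Let $\alpha=2$, let $X$ be a uniform bit, and let $W$ be binary symmetric with crossover probability $p=\frac12-\delta$, where $0<\delta\le\frac12$. Then $L_2=\log(1+4\delta^2)$. Let $U=(X,K)$, where $K$ is an independent uniform bit. The qubit $B$ encodes $K$ in the computational basis if $X=0$, and in the Hadamard basis if $X=1$.

A pure state with Bloch vector $v$ has $f_A^2=(2+v_1^2+v_3^2)/32\le3/32$. By (2), the gain without $Y$ is at most $\sqrt{3/8}$. Measuring in the basis named by $Y$ gives gain $\sqrt{(1-p)^2+p^2/2}$. Therefore
$$
\mathcal L_2(U\to Y|B)\ge\log\big(1+\tfrac43\delta+4\delta^2\big).
$$
One qubit raises the leakage from order $\delta^2$ to order $\delta$.

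Taking $\beta=\alpha$ in (6) gives $L_\alpha^{(d)}\le L_\alpha+\log d$. The second example shows that the term $\log d$ is needed even when $L_\alpha$ is small.

**Example 2.** Fix $0<\epsilon<1$ and let $|\mathcal X|=N\ge d^{\alpha-1}$. The mechanism releases $X$ with probability $\eta=\epsilon N^{-1/\alpha'}$, and an erasure symbol otherwise. The uniform input is optimal in (1), so $L_\alpha=\alpha'\log(1-\eta+\epsilon)$. Also $\sum_y\max_xW(y|x)\ge\epsilon N^{1/\alpha}$. Applying (8) and Lemma 2(a) of Appendix A with all weights equal to one gives
$$
L_\alpha\le\alpha'\epsilon,\qquad L_\alpha^{(d)}\ge\log d-\alpha'\log(18\alpha/\epsilon).
$$
Hence no function of $\alpha$ and $L_\alpha$ alone bounds the leakage under quantum side information.

## V. Concluding Remarks

For $1<\alpha<\infty$, the robustness of maximal $\alpha$-leakage depends on the side information being classical. A designer who cannot bound the adversary's quantum memory must control MaxL. A designer who can bound it may use (4), or an order $\beta\ge\alpha$ in (6). We have not determined whether the doubly logarithmic term in Thm. 1 is necessary.

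Our lower bounds concern the $\alpha$-gain of a belief formed from a measurement outcome. They do not apply to the operator quantity $\max_\Pi\sum_u\operatorname{Tr}(A_u\Pi_u^{1/\alpha'})$ of [11], in which the power is taken of the measurement operators themselves. That quantity upper bounds $g(A)$ (see [11, Thm. 1] and [12, Eq. (66)]).

## Appendix A: Two Lemmas

The first lemma removes the constraint on the marginal of $X$. It spreads unwanted probability over many symbols, as in the appendix of [1].

**Lemma 1.** *Let $A=(A_u)$ be a nonzero finite family of positive semidefinite $d\times d$ matrices, with labels $x(u)\in\mathcal X$. Then*
$$
e^{L_\alpha^{(d)}/\alpha'}\ge\frac{\sum_yg\big((W(y|x(u))A_u)_u\big)}{g(A)}.
$$

*Proof.* The ratio is invariant under scaling, so we may assume $r_x=P_X(x)-\sum_{u:x(u)=x}\operatorname{Tr}A_u\ge0$ for all $x$. Take $Z$ constant and $A_{u,x}=A_u\mathbf 1\{x=x(u)\}$. Add $N$ new symbols $u$, each with $A_{u,x}=r_xI/(Nd)$. The marginal of $X$ is now $P_X$. The new symbols do not decrease the numerator of (3). By subadditivity, they add at most $N^{-1/\alpha'}$ to its denominator. Let $N\to\infty$. ∎

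Given weights $a_x\in[0,1]$, not all zero, and an orthonormal basis $(b_{xj})_{j\le d}$ of $\mathbb C^d$ for each $x$, define
$$
h=\max_{\|\phi\|=1}\Big(\sum_{x,j}a_x^\alpha|\langle b_{xj}|\phi\rangle|^{2\alpha}\Big)^{1/\alpha}.
$$
Apply Lemma 1 to $A_{(x,j)}=a_x|b_{xj}\rangle\langle b_{xj}|/d$ with label $x$. By (2), $g(A)\le h$. Measuring in basis $x$ shows that the $y$-th term of the numerator is at least $a_xW(y|x)$. Hence
$$
h\,e^{L_\alpha^{(d)}/\alpha'}\ge\sum_y\max_xa_xW(y|x). \tag{8}
$$

The second lemma bounds $h$ by standard methods. Random bases were used for locking in [6], the connection with norm embeddings is from [7], and the use of interpolation goes back to [15].

**Lemma 2.** *(a) For every $d$ and all weights, there are bases with*
$$
h\le9\alpha(1+\eta),\qquad\eta=\Big(d^{1-\alpha}\sum_xa_x^\alpha\Big)^{1/\alpha}.
$$
*(b) If $d\ge|\mathcal X|$ is prime and every $a_x=1$, there are bases with $h\le1+|\mathcal X|^{1/\alpha}d^{-1/(2\alpha')}$.*

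*Proof.* (a) Discard the symbols of weight zero, and define a norm on real arrays by
$$
\|v\|_a=\Big(\sum_{x,j}a_x^\alpha|v_{xj}|^{2\alpha}\Big)^{1/(2\alpha)}\le\|v\|_2 .
$$
Let $G$ be a vertical stack of independent $d\times d$ real standard Gaussian matrices $G_x$, and let $\gamma$ be a standard Gaussian array. For any norm dominated by the Euclidean norm, the Chevet–Gordon inequality [16] gives the first bound in
$$
\mathbb E\max_{\phi\in\mathbb R^d,\ \|\phi\|=1}\|G\phi\|_a\le\sqrt d+\mathbb E\|\gamma\|_a\le\sqrt d\,\big(1+\sqrt{2\alpha\eta}\big).
$$
The second bound uses Jensen's inequality and $(\mathbb E|\gamma_{xj}|^{2\alpha})^{1/\alpha}\le2\alpha$.

We pass to orthogonal matrices as in [17]. In the polar decomposition $G_x=O_x|G_x|$ the two factors are independent, and $\mathbb E|G_x|=cI$ by orthogonal invariance. We have $\mathbb E\operatorname{Tr}|G_x|^2=d^2$ and $\mathbb E\operatorname{Tr}|G_x|^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^2\le(cd)^{2/3}(3d^3)^{1/3}$, so $c\ge\sqrt{d/3}$.

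The stack $O$ of the $O_x$ satisfies $\mathbb E[G|O]=cO$. By Jensen's inequality, some realization of $O$ therefore satisfies, for all real unit vectors $\phi$,
$$
\|O\phi\|_a^2\le3\big(1+\sqrt{2\alpha\eta}\big)^2\le3(1+2\alpha)(1+\eta)\le9\alpha(1+\eta).
$$
Take the rows of $O_x$ as basis $x$. For real $b$ and complex $\phi$, we have $|\langle b|\phi\rangle|^2=\langle b|\operatorname{Re}\phi\rangle^2+\langle b|\operatorname{Im}\phi\rangle^2$. The triangle inequality in $\ell_\alpha$ then extends the bound to complex unit vectors.

(b) In prime dimension there are $d+1$ bases such that vectors from different bases have inner product of modulus $d^{-1/2}$ [18]. Take $|\mathcal X|$ of them and let $T\phi=(\langle b_{xj}|\phi\rangle)_{x,j}$. Then
$$
h=\|T\|_{2\to2\alpha}^2=\|TT^*\|_{(2\alpha)'\to2\alpha}.
$$
Write $TT^*=I+E$. We have $\|E\|_{1\to\infty}\le d^{-1/2}$. Also $\|E\|_{2\to2}\le|\mathcal X|$, because $T^*T=|\mathcal X|I$. The Riesz–Thorin theorem gives $\|E\|_{(2\alpha)'\to2\alpha}\le|\mathcal X|^{1/\alpha}d^{-1/(2\alpha')}$, and the identity has norm one. ∎

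## Appendix B: Proof of Theorem 1

Put $k=d^{\alpha-1}$.

*Upper bound.* It suffices to compare the numerator and denominator of (3) for each $z$ separately. Fix $z$, drop it from the notation, and put $A_u=\sum_xA_{u,x}$ and $f=f_A$.

We first find a matrix that dominates $f$. For $T\succeq0$, let $\Phi(T)$ be the supremum of $\sum_mf(T_m)$ over finite decompositions $T=\sum_mT_m$ with $T_m\succeq0$. The function $\Phi$ is finite, positively homogeneous and superadditive, hence concave. It therefore has a Hermitian supergradient $S_0$ at the interior point $I$:
$$
\Phi(T)\le\Phi(I)+\operatorname{Tr}S_0(T-I).
$$
Taking $T=0$ and $T=2I$ gives $\operatorname{Tr}S_0=\Phi(I)=g(A)$. Consequently $0\le f(T)\le\operatorname{Tr}S_0T$ for all $T\succeq0$. For $\epsilon>0$, the matrix $S=S_0+\epsilon I$ is thus positive definite, and
$$
f(T)\le\operatorname{Tr}ST\quad(T\succeq0),\qquad s:=\operatorname{Tr}S=g(A)+\epsilon d. \tag{9}
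$$

For each $y$, fix a measurement $(M_m^y)$ with nonzero elements. Put $s_m^y=\operatorname{Tr}SM_m^y$, so that $\sum_ms^y_m=s$. Define
$$
V(x|y)=\frac1s\sum_{m,u}\operatorname{Tr}(A_{u,x}M_m^y)\Big(\frac{\operatorname{Tr}A_uM_m^y}{s_m^y}\Big)^{\alpha-1}.
$$
By (9), $\sum_xV(x|y)=s^{-1}\sum_mf(M_m^y)^\alpha(s_m^y)^{1-\alpha}\le1$. Moreover,
$$
\sum_x\max_yV(x|y)\le\frac1s\sum_u\operatorname{Tr}(A_u)\,(\operatorname{Tr}A_uS^{-1})^{\alpha-1}\le\frac{f(I)\,f(S^{-1})^{\alpha-1}}s\le d^{\alpha-1},
$$
where

- the first inequality uses $\sum_mM_m^y=I$ and $A_u\preceq(\operatorname{Tr}A_uS^{-1})S$, which holds because the norm of $S^{-1/2}A_uS^{-1/2}$ is at most its trace;
- the second is Hölder's inequality;
- the third is (9) at $T=I$ and at $T=S^{-1}$.

So $V$ is feasible in the substochastic form of (4). The gain contributed by the output $y$ satisfies
$$
\begin{aligned}
&\sum_m\Big(\sum_u\Big(\sum_xW(y|x)\operatorname{Tr}A_{u,x}M_m^y\Big)^\alpha\Big)^{1/\alpha}\\
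&\quad\le\sum_m\Big(\sum_{u,x}W(y|x)^\alpha\operatorname{Tr}(A_{u,x}M_m^y)\,(\operatorname{Tr}A_uM_m^y)^{\alpha-1}\Big)^{1/\alpha}\\
&\quad\le s\Big(\sum_xV(x|y)W(y|x)^\alpha\Big)^{1/\alpha}.
\end{aligned}
$$
The first step is Jensen's inequality in $x$. The second is Hölder's inequality in $m$, after factoring $(s_m^y)^{1/\alpha'}$ out of the $m$-th term. The sum over $y$ is at most $s\,e^{C_\alpha(W;k)/\alpha'}$. Taking the supremum over the measurements and letting $\epsilon\to0$ proves the upper bound.

*Lower bound.* Let $V$ be optimal in (4). Put $q(x)=\max_yV(x|y)\le1$ and $\bar q=\sum_xq(x)\in[1,k]$. We choose random weights, in the manner of priority sampling [19]:
$$
a_x^\alpha=\min\{1,q(x)/\xi_x\},
$$
where the $\xi_x$ are independent and uniform on $(0,1)$. Then
$$
\mathbb E\sum_xa_x^\alpha=\sum_xq(x)\Big(1+\log\frac1{q(x)}\Big)\le\bar q\Big(1+\log\frac{|\mathcal X|}{\bar q}\Big)\le k(1+\log|\mathcal X|). \tag{10}
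$$

Fix $y$ with $\mu_y=\sum_xV(x|y)W(y|x)^\alpha>0$, and let $D=\{x:W(y|x)^\alpha\ge\mu_y/2\}$. The symbols outside $D$ contribute at most $\mu_y/2$ to $\mu_y$, so $\sum_{x\in D}q(x)W(y|x)^\alpha\ge\mu_y/2$. For $x\in D$,
$$
\Pr\big[a_x^\alpha W(y|x)^\alpha<\mu_y/2\big]=\big(1-2q(x)W(y|x)^\alpha/\mu_y\big)_+\le e^{-2q(x)W(y|x)^\alpha/\mu_y}.
$$
By independence, these events all occur with probability at most $e^{-1}$. Hence
$$
\mathbb E\max_xa_xW(y|x)\ge(1-e^{-1})(\mu_y/2)^{1/\alpha}\ge0.3\,\mu_y^{1/\alpha}. \tag{11}
$$

For each realization of the weights, (8) and Lemma 2(a) give
$$
9\alpha(1+\eta)\,e^{L_\alpha^{(d)}/\alpha'}\ge\sum_y\max_xa_xW(y|x).
$$
By (10) and Jensen's inequality, $\mathbb E\eta\le(1+\log|\mathcal X|)^{1/\alpha}$. Taking expectations and using (11), we obtain
$$
18\alpha(1+\log|\mathcal X|)^{1/\alpha}\,e^{L_\alpha^{(d)}/\alpha'}\ge0.3\,e^{C_\alpha(W;k)/\alpha'}.
$$
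This is the claimed lower bound. ∎

## Appendix C: Proof of Theorem 2

(i) We construct qubit side information for which all measurement directions are asymptotically equally good until $Y$ is revealed.

Let $P$ be optimal in (1). Since $L_\alpha>0$, its support contains $x_0,x_1$ with $W(\cdot|x_0)\ne W(\cdot|x_1)$. Put $\delta_{x_0}=\epsilon$, $\delta_{x_1}=-\epsilon$, and $\delta_x=0$ otherwise. For unit vectors $w\in\mathbb R^3$, define
$$
p_x(w)=P(x)+\delta_x\big(w_3^2-\tfrac13\big).
$$
Fix $\epsilon>0$ small enough that $p(w)$ is a distribution for every $w$. Let $\mu_y=\sum_xP(x)W(y|x)^\alpha$ and $\nu_y=\sum_x\delta_xW(y|x)^\alpha$. At least one $\nu_y$ is nonzero.

Let $\Pi_w$ be the qubit projector with Bloch vector $w$. Then $(\operatorname{Tr}\Pi_w\Pi_v)^\alpha=\kappa(w\cdot v)$, where $\kappa(t)=((1+t)/2)^\alpha$. With $w$ uniform on the sphere, put
$$
\bar\kappa=\mathbb E\,\kappa(w\cdot v),\qquad c(v)=\mathbb E\big[\kappa(w\cdot v)(w_3^2-\tfrac13)\big].
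$$
The number $\bar\kappa>0$ does not depend on $v$, and $c(-v)=c(v)$.

The number $c(e_3)$ is the covariance of $\frac12(\kappa(w_3)+\kappa(-w_3))$ and $w_3^2$. Both are strictly increasing functions of $|w_3|$, so $c(e_3)>0$. Symmetry and the identity $\sum_i(w_i^2-\frac13)=0$ give $c(e_1)=-c(e_3)/2$.

Choose finite sets $\Omega_N$ on the sphere whose uniform distributions converge weakly to the uniform measure. Apply Lemma 1 to
$$
A_{(x,w)}=\big(p_x(w)/|\Omega_N|\big)^{1/\alpha}\,\Pi_w,\qquad w\in\Omega_N,
$$
with label $x$. By equicontinuity, $f_A(\Pi_v)^\alpha\to\bar\kappa$ uniformly in $v$. So (2) gives $\limsup_Ng(A)\le2\bar\kappa^{1/\alpha}$.

For the output $y$, use the measurement $\{\Pi_v,\Pi_{-v}\}$, with $v=e_3$ if $\nu_y\ge0$ and $v=e_1$ otherwise. Its gain tends to $2(\bar\kappa\mu_y+\nu_yc(v))^{1/\alpha}$. Therefore
$$
e^{L_\alpha^{(2)}/\alpha'}\ge\sum_y\Big(\mu_y+\frac{c(e_3)}{2\bar\kappa}|\nu_y|\Big)^{1/\alpha}>\sum_y\mu_y^{1/\alpha}=e^{L_\alpha/\alpha'}.
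$$

(ii) For prime $d\ge|\mathcal X|$, Thm. 1, (8) and Lemma 2(b) give
$$
\alpha'L_\infty-\alpha'\log\big(1+|\mathcal X|^{1/\alpha}d^{-1/(2\alpha')}\big)\le L_\alpha^{(d)}\le\alpha'L_\infty .
$$
Since $L_\alpha^{(d)}$ is nondecreasing in $d$, the limit follows. ∎
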